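# How Fast Can a Robot Team Settle Without a Drone? Sharp Exponents for Coverage of Squared-Exponential Gaussian Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast a fixed team of $n$ robots can converge to optimal coverage of an unknown planar field when each robot takes noisy measurements only where it stands. The field is drawn from a known Gaussian Process with squared-exponential kernel, and all results hold almost surely on the event that it is positive. Let $L(t)=\sqrt{(w_n/2)\log t\,\log\log t}$, where $w_n$ is the Waldschmidt constant of $n$ very general points in the plane, equal to $\sqrt n$ for $n\ge 9$. For every $\epsilon>0$, no policy keeps the regret of step $t$ below $e^{-(1+\epsilon)L(t)}$ for all large $t$. Given an oracle that minimizes the locational cost, a local probing rule achieves $e^{-(1-o(1))L(t)}$. With the same oracle, we find the least cumulative regret compatible with slower convergence. For example, it is $T^{(w_n+p)/(2w_n+p)+o(1)}$ when the regret of step $t$ must be $O((\log t)^{-p})$. Finally, the Prediction-Correction Coverage algorithm of Benevento et al., run with the oracle but without its drone, has cumulative regret $T^{1-o(1)}$.**

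## I. INTRODUCTION

In coverage control, robots position themselves to minimize a locational cost weighted by a density [2]. If the density is unknown, the team faces a mismatch: the cost depends on the density everywhere, but a team that has converged measures it at only $n$ points. The Prediction-Correction Coverage (PCC) algorithm of Benevento et al. [1] resolves this with a *drone*, an extra agent that samples the most uncertain location and is not charged for doing so. For the squared-exponential kernel on a discretized domain, with known hyper-parameters and exact cost minimization, PCC has cumulative regret at most $T^{1/2+o(1)}$ with high probability. Its authors regard the drone as a device of the analysis and expect the same performance without it. They also raise the prospect of a bound that improves with $n$.

Two lines of work dispense with the drone. The first lets the robots cover a surrogate density that carries an uncertainty bonus [3]. The second assigns exploration to the robots themselves, at random times [4], within their own Voronoi cells [5], or in scheduled epochs [6], [7]. In particular, [6] bounds a regret relative to centroidal partitions of a graph by $O(T^{2/3}\log^3T)$. A bound $\tilde O(\sqrt T)$ is known for a different objective, in which agents collect the reward that they can observe [8]. We know of no algorithm-independent limit on how fast a drone-free team can converge, and no characterization of what convergence costs in cumulative regret.

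We obtain both for a fixed team on a continuous convex domain, with a known squared-exponential prior, on the event that the field is positive. The random part of such a field is analytic, so small displacements of the robots reveal its values far away. How much they reveal depends on how flat a polynomial of given degree can be at the $n$ optimal positions. This is measured by the Waldschmidt constant $w_n$, the subject of Nagata's conjecture on plane curves. For a regular function $A$ that grows slowly enough, we show that requiring regret $O(e^{-A(t)})$ at every step forces cumulative regret at least $Te^{-(1+o(1))B}$, where

$$2B+\frac{A(T)\,B}{w_n\log B}=\log T .$$

This lower bound holds for all policies, and it is attained when the cost can be minimized exactly. The exponents do not depend on the domain, the prior mean, the length scale or the noise level. A separate argument shows that PCC with exact minimization and no drone has regret $T^{1-o(1)}$.

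Several ingredients have precedents. Bounding information by regret is familiar from dynamic pricing [9], and stable extrapolation of entire functions of one variable is studied in [10]. Our extrapolation lemma adapts the Schwarz lemmas of Bombieri, Waldschmidt and Moreau [11]–[13], together with their method of proof, to functions that are small on real discs. See [14] for other approximate Schwarz lemmas and [15] for the link with pluripotential theory. Deriving generic quadratic growth from Alexandrov's theorem is an idea from optimization [16].

Section II states the problem and defines the rates. Section III develops the properties of the Gaussian model that we need. Section IV presents the algorithm and proves the lower and upper bounds. Section V evaluates the exponents for small teams.

## II. PRELIMINARIES

Let $\mathcal D\subset\mathbb R^2$ be compact and convex with nonempty interior, and let $|\mathcal D|$ be its area. After a change of coordinates, $\mathcal D$ lies in the unit disc. The locational cost of $\mathbf x=(x_1,\dots,x_n)\in\mathcal D^n$ for a continuous function $\psi$ is

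$$\ell(\psi,\mathbf x)\triangleq\int_{\mathcal D}\min_i|q-x_i|^2\,\psi(q)\,dq. \tag{1}$$

For the true density $\phi$, put $r(\mathbf x)\triangleq\ell(\phi,\mathbf x)-\min_{\mathcal D^n}\ell(\phi,\cdot)$. Let $\mathcal V_i(\mathbf x)\subset\mathcal D$ be the closed Voronoi cell of robot $i$, and let

$$G_i(\mathbf x)\triangleq\int_{\mathcal V_i(\mathbf x)}(q-x_i)\phi(q)\,dq .$$

If $\phi>0$, moving robot $i$ to the centroid of its cell lowers the cost by at least $|G_i|^2/\int_{\mathcal V_i}\phi$. Writing $\|\cdot\|_{L^1}$ for the norm of $L^1(\mathcal D)$, we get

$$r(\mathbf x)\ge |G_i(\mathbf x)|^2/\|\phi\|_{L^1}\qquad\text{for every } i. \tag{2}$$

A *drone-free policy* chooses $\mathbf x^{(t)}\in\mathcal D^n$ at each step $t\ge1$, using past measurements and independent randomness. It then observes $\phi(x_i^{(t)})+\varepsilon_i^{(t)}$ for $i=1,\dots,n$, and nothing else. The noises are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The regret of step $t$ is $r_t\triangleq r(\mathbf x^{(t)})$, and the cumulative regret is $R_T\triangleq\sum_{t\le T}r_t$.

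For a nonempty finite set $S\subset\mathbb C^2$, let $\delta_k(S)$ be the least degree of a nonzero polynomial that vanishes to order at least $k$ at every point of $S$. The *Waldschmidt constant* of $S$ is

$$w(S)\triangleq\inf_{k\ge1}\delta_k(S)/k\ \ge 1. \tag{3}$$

For each $k$ and $D$, the $n$-tuples with $\delta_k\le D$ form an algebraic subset of $\mathbb C^{2n}$, defined by a rank condition. Outside the union of those subsets that are proper, $w(\cdot)$ takes a single value $w_n$. In particular, $w(\mathbf x)=w_n$ for Lebesgue-almost every $\mathbf x\in\mathbb R^{2n}$. The values are

$$w_1,\dots,w_8=1,\ 1,\ \tfrac32,\ 2,\ 2,\ \tfrac{12}5,\ \tfrac{21}8,\ \tfrac{48}{17},\qquad w_n=\sqrt n\quad(n\ge9). \tag{4}$$

For $n\le9$ they are classical; see [15, Sec. 1.1]. For $n\ge10$, the bound $w_n\le\sqrt n$ is a dimension count, and the reverse bound follows from Nagata's conjecture, recently proved in [17] (see also [18]). Our proofs do not use (4), which serves only to make the results explicit.

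From now on $n$ is fixed, $w\triangleq w_n$, and

$$L(t)\triangleq\sqrt{\tfrac w2\log t\,\log\log t}\qquad(t\ge3). \tag{5}$$

Formulas of this kind are extended to small $t$ by a constant. A *tolerance* is a positive, non-decreasing, unbounded function $A(t)=O(L(t))$ such that $A(t)/\log t$ is eventually non-increasing and $p\triangleq\lim A(t)/\log\log t$ exists in $[0,\infty]$.

Given a tolerance and a large $T$, let $B=B(T)\ge e$ be the unique solution of

$$2B+\frac{A(T)\,B}{w\log B}=\log T. \tag{6}$$

The left side increases in both $B$ and $A$, and $L(T)^2/(w\log L(T))\sim\log T$. Consequently, for some $c>0$ and all large $t\le T$,

$$cL(T)\le B(T)\le\tfrac12\log T,\qquad B(T)-B(t)\le\tfrac12\log(T/t). \tag{7}$$

Equation (6) also gives the following asymptotics.

- If $p<\infty$, then $B\sim\frac{w}{2w+p}\log T$.
- If $p=\infty$, then $B=o(\log T)$, and hence $B/\log B\sim w\log T/A(T)$.
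- If $A=aL$ for a constant $a>0$, then $B\sim L/a$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, on fixed parameters and on the sample path. They never depend on time, or on the degrees and vanishing orders that we vary.

## III. THE GAUSSIAN PROCESS MODEL

The density is a Gaussian Process with continuous mean $\mu$ and covariance $\exp(-|q-q'|^2/2\tau^2)$, the kernel used in the experiments of [1]. With $E(q)\triangleq e^{-|q|^2/2\tau^2}$, it has the expansion

$$\phi=\mu+\sum_{j\ge1}\xi_je_j,\qquad \{e_j\}=\Big\{E(q)\,q^\alpha\big/\big(\tau^{|\alpha|}\sqrt{\alpha!}\big):\alpha\in\mathbb N^2\Big\}, \tag{8}$$

where the $\xi_j$ are i.i.d. standard normal. The $e_j$ span a dense subspace of $C(\mathcal D)$. Hence the event $\Omega_+\triangleq\{\min_{\mathcal D}\phi>0\}$ has positive probability. This probability tends to one as a growing constant is added to $\mu$.

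Under any policy the posterior is Gaussian. Let $\mu^{(t)}$ and $\sigma^{(t)}$ be its mean and standard deviation after step $t$, and put $s_t\triangleq\max_{\mathcal D}\sigma^{(t)}$. The sequence $s_t$ is positive and non-increasing, with $s_0=1$. For a real power series $F=\sum_\alpha c_\alpha q^\alpha$, define

$$\|F\|_t^2\triangleq\sum_\alpha c_\alpha^2\,\alpha!\,\tau^{2|\alpha|}+\sigma^{-2}\sum_{j\le t}\sum_{i\le n}(EF)(x_i^{(j)})^2. \tag{9}$$

This is the posterior precision form. The standard variational formula for the posterior variance states that, for every finite signed measure $\Lambda$ on $\mathcal D$,

$$\operatorname{sd}_t\Big(\int\phi\,d\Lambda\Big)=\max_{\|F\|_t\le1}\int EF\,d\Lambda. \tag{10}$$

If $\|F\|_0\le1$, then $F$ is entire. Let $F_K$ be its Taylor polynomial of degree $K\ge1$. The Cauchy–Schwarz inequality gives

$$|F(z)|\le e^{|z|^2/2\tau^2}\ \text{ on }\mathbb C^2,\qquad |F-F_K|\le C^KK^{-K/2}\ \text{ on }\mathcal D. \tag{11}$$

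For this kernel in the plane, the successive posterior variances along any sequence of $T\ge2$ sampling points sum to $O(\log^3T)$ [19, Lemmas 5.3–5.4 and Theorem 5]. Additional data only reduce variances, so every trajectory of the team satisfies

$$\sum_{t\le T}\sum_{i\le n}\sigma^{(t-1)}(x_i^{(t)})^2\le C\log^3T. \tag{12}$$

Our first lemma shows that no non-degeneracy assumption on the optimal configuration is needed.

**Lemma III.1.** *Almost surely on $\Omega_+$, the minimizer $\mathbf x^*$ of $\ell(\phi,\cdot)$ is unique up to relabeling, consists of distinct points, and has $w(\mathbf x^*)=w$. Moreover, with $d(\mathbf x)\triangleq\min_\pi\max_i|x_{\pi(i)}-x_i^*|$, where $\pi$ ranges over permutations,*

$$c\,d(\mathbf x)^2\le r(\mathbf x)\le\|\phi\|_{L^1}\,d(\mathbf x)^2\qquad\text{for all }\mathbf x\in\mathcal D^n. \tag{13}$$

*Proof:* Let $\mathbf x^*$ be any minimizer. Its points are distinct, since relocating a duplicate lowers the cost, and $G_i(\mathbf x^*)=0$ by (2). Assigning the cell $\mathcal V_i(\mathbf x^*)$ to $x_{\pi(i)}$ and expanding the square gives the upper bound in (13).

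*Uniqueness.* Fix $N$ and condition on $(\xi_j)_{j>N}$. The optimal cost is a finite concave function of $(\xi_1,\dots,\xi_N)$. By Alexandrov's theorem, such a function has a second-order Taylor expansion at almost every point. Put $\Psi_N(\mathbf x)\triangleq(\ell(e_j,\mathbf x))_{j\le N}$. Almost surely, for each $N$ there are therefore $b_N\in\mathbb R^N$ and $C_N$ such that

$$\ell(\phi,\mathbf x)+\theta\cdot\Psi_N(\mathbf x)\ge\ell(\phi,\mathbf x^*)+\theta\cdot b_N-C_N|\theta|^2$$

for all $\mathbf x$ and all $\theta$ in a neighborhood of zero. Since $\Psi_N$ is bounded, we may take $\theta$ to be a small fixed multiple of $b_N-\Psi_N(\mathbf x)$. This yields

$$r(\mathbf x)\ge c_N|\Psi_N(\mathbf x)-b_N|^2 .$$

All minimizers thus share the value of $\Psi_N$ for every $N$. By density of the span of the $e_j$, they share the function $q\mapsto\min_i|q-x_i|^2$ on $\mathcal D$, and hence its zero set.

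*Quadratic growth.* By dominated convergence, $\ell(e_j,\cdot)$ is differentiable at $\mathbf x^*$, with gradient $-2\int_{\mathcal V_i(\mathbf x^*)}(q-x_i^*)e_j\,dq$ in $x_i$. At a configuration of distinct points, the $2n$ coordinates of the functions $(q-x_i)\mathbf 1_{\mathcal V_i}(q)$ are linearly independent in $L^2(\mathcal D)$. By density again, the derivative of $\Psi_N$ at $\mathbf x^*$ is injective for some $N$. This proves the lower bound in (13) near $\mathbf x^*$ and its relabelings. Compactness and uniqueness give it elsewhere.

*General position.* It suffices to show that the minimizer almost surely avoids any given null set $Z\subset\mathbb R^{2n}$. Let $\mathcal K_j\subset\mathcal D^n$ be the compact set of configurations with pairwise distances at least $1/j$. For $\mathbf y\in\mathcal K_j$, the Gaussian vector $(G_i(\mathbf y))_{i\le n}$ has a nonsingular covariance, by the linear independence just noted. This covariance is continuous in $\mathbf y$, so the density of the vector is bounded uniformly over $\mathcal K_j$.

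Cover $Z\cap\mathcal K_j$ by countably many cubes that meet it and have arbitrarily small total volume. Choose a point $\mathbf y\in\mathcal K_j$ in each cube. Suppose that $\phi>0$, that $\|\phi\|_{L^1}\le j$, and that a minimizer lies in a cube of side $\rho$. Then (2) and the upper bound in (13) give $|G_i(\mathbf y)|\le\sqrt2\,j\rho$ for all $i$. This event has probability at most $C_j\rho^{2n}$, with $C_j$ deterministic. Summing over the cubes and then taking the union over $j$ completes the proof. ∎

Call a sequence of continuous surrogate densities $\phi^{(t)}$, each computed before step $t$, *admissible* if almost surely

$$\|\phi^{(t)}-\mu^{(t-1)}\|_{L^1}=O\big(\sqrt{\log t}\;s_{t-1}\big).$$

The PCC surrogate $\mu^{(t-1)}-\sqrt{\beta^{(t)}}\sigma^{(t-1)}$ with $\beta^{(t)}=O(\log t)$ is admissible. So are the same expression with a plus sign and the posterior mean. Surrogates need not be positive.

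**Lemma III.2.** *Let $\mathbf z^{(t)}$ minimize $\ell(\phi^{(t)},\cdot)$ over $\mathcal D^n$, with admissible surrogates. Almost surely on $\Omega_+$,*

$$d(\mathbf z^{(t)})\le C\sqrt{\log(t+1)}\;s_{t-1}\qquad\text{for all }t. \tag{14}$$

*Proof:* Let $Y_t\triangleq\|\phi-\mu^{(t-1)}\|_{L^1}/(|\mathcal D|\,s_{t-1})$. Given the past, $Y_t$ is an average of absolute values of centered Gaussians with variance at most one. Jensen's inequality gives $\mathbb E\,e^{Y_t^2/4}\le\sqrt2$. By Markov's inequality and the Borel–Cantelli lemma, $Y_t\le3\sqrt{\log t}$ eventually. Hence $\|\phi-\phi^{(t)}\|_{L^1}\le C\sqrt{\log(t+1)}\,s_{t-1}$. By (13) and the optimality of $\mathbf z^{(t)}$,

$$c\,d(\mathbf z^{(t)})^2\le\ell(\phi-\phi^{(t)},\mathbf z^{(t)})-\ell(\phi-\phi^{(t)},\mathbf x^*)\le4\,d(\mathbf z^{(t)})\,\|\phi-\phi^{(t)}\|_{L^1}.\qquad∎$$

The bound on $Y_t$ also shows that independent posterior draws, as in Thompson sampling, are admissible.

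The lower bounds will use polynomials as test functions in (10). Let $|Q|_1$ be the sum of the absolute values of the coefficients of a polynomial $Q$. Writing $q=(q_1,q_2)$, define

$$J(Q)\triangleq\inf_{\mathcal V,\,a}\int_{\mathcal V}(q_1-a)^2E(q)\,Q(q)\,dq,$$

where $|a|\le1$ and $\mathcal V\subset\mathcal D$ is convex with area at least $|\mathcal D|/n$.

**Lemma III.3.** *Let $Q,Q'$ be real polynomials of degree at most $D$, where $D\ge1$, and let $F$ be any nonzero real polynomial. Then:*

*(a) $\max_{\mathcal D}|Q|\le|Q|_1\le C^D\max_{\mathcal D}|Q|$ and $J(Q^2)\ge C^{-D}|Q|_1^2$.*

*(b) $|QQ'|_1\ge C^{-D}|Q|_1|Q'|_1$.*

*(c) $\|QF\|_0\le C^D(D+\deg F)^{D/2}\,|Q|_1\,\|F\|_0$.*

*(d) Suppose $w(\mathbf x^*)=w<w'$. For every $k\ge1$ there is a real polynomial $P_k$ with $|P_k|_1=1$ and $\deg P_k\le w'k+C$, such that $|P_k(x_i)|\le(C\,d(\mathbf x))^k$ for all $\mathbf x\in\mathcal D^n$ and all $i$.*

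*Proof:* (a) The first inequality holds because $\mathcal D$ lies in the unit disc. The inradius of a planar convex set is at least its area divided by its perimeter, so $\mathcal V$ contains a disc of radius $\rho\triangleq|\mathcal D|/(2\pi n)$. This disc contains an axis-parallel square of side $\rho/4$ on which $|q_1-a|\ge\rho/4$. The orthonormal tensor Legendre polynomials of this square with degree at most $D$ have coefficient norm at most $C^D$. Expanding $Q$ in them bounds $|Q|_1$ by $C^D$ times the $L^2$ norm of $Q$ on the square. Both remaining claims follow.

(b) This is Mahler's inequality for the length of a product [20].

(c) By (9), multiplying $F$ by $q_1$ or $q_2$ increases $\|F\|_0$ by a factor of at most $\tau\sqrt{1+\deg F}$. Iterate, and sum over the monomials of $Q$.

(d) Choose $k_0$ and a nonzero $P$ of degree at most $w'k_0$ that vanishes to order at least $k_0$ at every $x_i^*$. Since these points are real, $P$ can be taken real. Let $P_k$ be $P^{\lceil k/k_0\rceil}$, normalized. Its expansion around $x_i^*$ has no term of degree below $k$ and has coefficient norm at most $2^{\deg P_k}$. Thus $|P_k(q)|\le4^{\deg P_k}|q-x_i^*|^k$ on $\mathcal D$. ∎

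## IV. OPTIMAL COVERAGE WITHOUT A DRONE

### A. Algorithm description

The following *Local Probing* algorithm keeps the coverage step of PCC. At selected steps, each robot applies the drone's maximum-variance rule within a small disc around its assigned position. Letting robots sample their own surroundings is already proposed in [5]. What matters here is the choice of radius and frequency.

> **Local Probing (LP)**
>
> *Input:* admissible surrogates $\phi^{(t)}$ and radii $h_t\in(0,1]$. Set $N_0=0$.
>
> For $t=1,2,\dots$
>
> 1. Compute $\mathbf z^{(t)}\in\operatorname{argmin}_{\mathcal D^n}\ell(\phi^{(t)},\cdot)$.
> 2. If $N_{t-1}\le t\,s_{t-1}^2$, *probe*: let $x_i^{(t)}$ maximize $\sigma^{(t-1)}$ over $\{q\in\mathcal D:|q-z_i^{(t)}|\le h_t\}$ for each $i$, and set $N_t=N_{t-1}+1$.
> 3. Otherwise, set $\mathbf x^{(t)}=\mathbf z^{(t)}$ and $N_t=N_{t-1}$.
> 4. Measure at $\mathbf x^{(t)}$ and update the posterior.

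Regret is charged at $\mathbf x^{(t)}$, so every probe is paid for. The number of probing steps satisfies

$$\tfrac12Ts_T^2\le N_T\le1+\max_{t\le T}t\,s_{t-1}^2. \tag{15}$$

For the upper bound, consider the last probing step. For the lower bound, either every step in $(T/2,T]$ probes, or one of them fails the test in step 2.

### B. Main results

**Assumption IV.1.** *The field follows the model of Section III, and $\mu$, $\tau$, $\sigma$ are known.*

**Assumption IV.2.** *A global minimizer of $\ell(\psi,\cdot)$ over $\mathcal D^n$ is available for every continuous $\psi$.*

Known hyper-parameters and exact minimization are also assumed in [1]. We do not discretize the domain. Assumption IV.2 is used only to run specific algorithms, and the lower bounds for general policies do not need it.

**Theorem IV.3 (Trade-off).** *Let Assumption IV.1 hold, let $A$ be a tolerance, and let $B$ solve (6).*

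*(i) For every drone-free policy, almost surely on $\Omega_+$,*

$$r_t=O(e^{-A(t)})\quad\Longrightarrow\quad R_T\ge T\,e^{-(1+o(1))B(T)} .$$

*(ii) Suppose also that Assumption IV.2 holds and $\limsup A/L<1$. Then LP with $h_t=e^{-A(t)/2}$ satisfies, almost surely on $\Omega_+$,*

$$r_t=O(e^{-A(t)})\qquad\text{and}\qquad R_T=T\,e^{-(1+o(1))B(T)} .$$

For $A(t)=p\log\log t$ with $p>0$, the optimal cumulative regret is therefore $T^{(w+p)/(2w+p)+o(1)}$. The next result shows that the threshold $L$ in (ii) is sharp.

**Theorem IV.4 (Fastest convergence).** *Under Assumption IV.1, every drone-free policy satisfies, almost surely on $\Omega_+$ and for every $\epsilon>0$,*

$$r_t>e^{-(1+\epsilon)L(t)}\quad\text{for infinitely many }t.$$

*If Assumption IV.2 also holds, LP with $h_t=s_{t-1}$ satisfies $r_t\le e^{-(1-o(1))L(t)}$ and $R_T=T\,e^{-(1+o(1))L(T)}$ almost surely on $\Omega_+$.*

The last result requires no hypothesis on the decay of $r_t$.

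**Theorem IV.5 (PCC without its drone).** *Under Assumption IV.1, suppose that a drone-free policy plays, at all large $t$, a global minimizer of $\ell(\phi^{(t)},\cdot)$ over $\mathcal D^n$ for admissible surrogates. Then, almost surely on $\Omega_+$,*

$$R_T\ge T\,e^{-5L(T)}\quad\text{for all large }T.$$

*In particular, $R_T=T^{1-o(1)}$.*

We do not claim that the constant 5 is sharp, and we do not decide whether drone-free PCC has $R_T=o(T)$. For comparison, with the drone, (12) applied to the drone's samples gives $s_t^2=O(t^{-1}\log^3t)$. Lemma III.2 holds unchanged in that setting, so $r_t$ then decays polynomially.

### C. Lower bounds

Fix a drone-free policy. We first show that a polynomial which the measurements have failed to detect forces regret.

**Lemma IV.6.** *Almost surely on $\Omega_+$, for all large $T$ and simultaneously for all real polynomials $F$ with $J(F)>0$,*

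$$R_T\ge\frac{c\,T}{\log^4T}\cdot\frac{J(F)^2}{(1+\deg F)\,\|F\|_T^2}. \tag{16}$$

*Proof:* At step $t$, select the first robot whose Voronoi cell has the largest area. Let $\mathcal V_t$ be that cell and $a_t$ the first coordinate of that robot, and put

$$g_t\triangleq\int_{\mathcal V_t}(q_1-a_t)\phi(q)\,dq .$$

Given the past and $\mathbf x^{(t)}$, the variable $g_t$ is Gaussian, with some standard deviation $\nu_t$. Whatever its mean, the probability that $|g_t|<\nu_t/j^2$ is at most $j^{-2}$.

By Markov's inequality, this inequality holds for more than half of the steps in $(2^{j-1},2^j]$ with probability at most $2j^{-2}$. By the Borel–Cantelli lemma, that happens for only finitely many $j$. Taking $2^j\le T<2^{j+1}$ and using (2), we obtain for all large $T$

$$R_T\ge\frac{T}{8j^4\|\phi\|_{L^1}}\,\min_{t\le T}\nu_t^2 .$$

The cell $\mathcal V_t$ is convex with area at least $|\mathcal D|/n$. Testing (10) with $(q_1-a_t)F$ gives

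$$\nu_t\ge\frac{J(F)}{\|(q_1-a_t)F\|_T}\ge\frac{c\,J(F)}{\sqrt{1+\deg F}\,\|F\|_T},$$

where the last step uses Lemma III.3(c). This bound holds for every $F$ on every trajectory, so $F$ may depend on $\mathbf x^*$ and on the whole sample path. ∎

**Lemma IV.7.** *Almost surely on $\Omega_+$, for each $w'>w$, all large $T$ and all even $m\ge2$,*

$$R_T\Big(m^{w'm}+\sum_{t\le T}r_t^m\Big)\ge\frac{T}{C^m\log^4T}. \tag{17}$$

*Proof:* Apply (16) to $F=P_{m/2}^2$, whose degree is at most $w'm+C$. Lemma III.3(a) gives $J(F)\ge C^{-m}$, and Lemma III.3(c) gives $\|F\|_0^2\le C^mm^{w'm}$. By Lemma III.3(d) and (13),

$$F(x_i^{(t)})^2\le C^m\,d(\mathbf x^{(t)})^{2m}\le C^mr_t^m .$$

Substituting these bounds in (9) and (16) proves the claim. ∎

*Proof of Theorem IV.3(i):* Write $u=\log T$, and suppose that $r_t\le Ce^{-A(t)}$.

First let $p=\infty$, and take $m$ to be the least even integer with $m\ge u/A(T)$. Then $m\sim B/(w\log B)$, so $m=o(B)$ and $m\log m\sim B/w$. Since $A(t)/\log t$ is eventually non-increasing, $mA(t)\ge\log t$ for $t_0\le t\le T$, with $t_0$ fixed. Hence $\sum_{t\le T}r_t^m\le C^mu$. As $\log u=o(B)$ by (7), inequality (17) gives

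$$R_T\ge T\,e^{-(w'/w+o(1))B}.$$

Letting $w'\downarrow w$ proves this case.

Now let $p<\infty$. Put $\kappa=1/(2w+p)$ and take an even $m\sim\kappa u/\log u$. Then $C^m=T^{o(1)}$ and $m^{w'm}=T^{w'\kappa+o(1)}$. The steps $t\le T^{w\kappa}$ contribute at most $T^{w\kappa+o(1)}$ to the sum in (17). At later steps $A(t)\ge(p-o(1))\log u$, so $r_t^m\le T^{-p\kappa+o(1)}r_t$. Therefore

$$R_T\,T^{w'\kappa}+R_T^2\,T^{-p\kappa}\ge T^{1-o(1)} .$$

It follows that $R_T\ge T^{\min\{1-w'\kappa,\,(1+p\kappa)/2\}-o(1)}$. Since $(1+p\kappa)/2=1-w\kappa$ and $B\sim w\kappa u$, letting $w'\downarrow w$ completes the proof. ∎

*Proof of Theorem IV.5:* By Lemma III.2, after enlarging $C$ to cover finitely many steps,

$$d(\mathbf x^{(t)})\le C\sqrt{\log(t+1)}\;s_{t-1}\qquad\text{for all }t.$$

We construct a test polynomial with one factor that is undetected by the early measurements and another that is tiny wherever the late ones are taken.

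Fix $\epsilon=1/200$ and $w'=(1+\epsilon)w$. For large $T$, write $u=\log T$, $L=L(T)$, $\lambda=L/\sqrt6$ and $h=e^{-\lambda}$. Let $t_*$ be the largest $t\in[0,T]$ with $s_t\ge h$. Call a step $t\le T$ *early* if $t\le t_*+1$, and *late* otherwise. At late steps, $d(\mathbf x^{(t)})\le C\sqrt u\,h$.

By (10), and after scaling down, there is an $F$ with $\|F\|_{t_*}\le1$ and $\max_{\mathcal D}|F|=h$. The sum of $(EF)^2$ over the early sampling points is at most $\sigma^2+n$. Choose

$$K=\Big\lceil\frac{4(1+\epsilon)\lambda}{\log u}\Big\rceil,\qquad K'=\lceil u\rceil,\qquad k=\Big\lceil\frac{(1+\epsilon)u}{4\lambda}\Big\rceil .$$

Both $K$ and $k$ are $O(L/\log u)$, and $\log K\sim\frac12\log u$. By (11), we have $|F-F_K|\le h^{1+\epsilon/2}$ and $|F-F_{K'}|\le1/T$ on $\mathcal D$. In particular, $\max_{\mathcal D}|F_K|$ and $\max_{\mathcal D}|F_{K'}|$ lie in $[h/2,2h]$. Put

$$\Phi\triangleq F_{K'}\,F_K\,P_k^2,$$

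and let $D=K+2w'k+O(1)=o(L)$ be an upper bound on the degree of $F_KP_k^2$.

Replacing $F_{K'}$ by $F_K$ changes $\Phi$ by $O(h^{2+\epsilon/2})$ on $\mathcal D$. Lemma III.3(a) and (b) therefore give

$$J(\Phi)\ge J\big((F_KP_k)^2\big)-Ch^{2+\epsilon/2}\ge C^{-D}h^2-Ch^{2+\epsilon/2}\ge h^2e^{-o(L)} .$$

We now bound the three parts of $\|\Phi\|_T^2$.

- By Lemma III.3(a) and (c), $\|\Phi\|_0^2\le C^Du^Dh^2$.
- The early steps contribute at most $Ch^2$, because $|F_KP_k^2|\le2h$ and $|F-F_{K'}|\le1/T$.
- At a late sampling point, $P_k^4\le(C\sqrt u\,h)^{4k}\le1/T$. The late steps thus contribute at most $Ch^4$.

Hence (16) yields $R_T\ge T\exp(-2\lambda-D\log u-o(L))$. Finally, $L^2=\frac w2u\log u$ gives

$$2\lambda+D\log u\le(1+\epsilon)^2\Big(6\lambda+\frac{L^2}{\lambda}\Big)+o(L)=(1+\epsilon)^2\,2\sqrt6\,L+o(L),$$

and $(1+\epsilon)^2\,2\sqrt6<5$. ∎

### D. Upper bounds

The upper bounds rest on an extrapolation inequality which shows that the polynomials $P_k$ are asymptotically the worst case. We use two classical facts about plurisubharmonic functions on $\mathbb C^2$.

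- *Compactness* [21, Theorem 3.2.12]. A sequence that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic function.
- *The Hörmander–Bombieri theorem* [11]. If $v\not\equiv-\infty$ is plurisubharmonic, some entire $H\not\equiv0$ satisfies $\int_{\mathbb C^2}|H|^2e^{-v}(1+|z|^2)^{-6}<\infty$.

For an entire function $F$, write $M_F(\varrho)\triangleq\max\{|F(z)|:z\in\mathbb C^2,\ |z|\le\varrho\}$.

**Lemma IV.8.** *Let $S\subset\mathcal D$ be finite and nonempty, and let $0<\omega<w(S)$. There is an $\epsilon_0>0$ with the following property. Suppose $0<h<\epsilon_0$ and $\varrho>1/\epsilon_0$. Let $\mathcal K\subset\mathbb R^2$ be a compact set that contains, for each $a\in S$, a disc of radius $h$ centered within $\epsilon_0$ of $a$. Then every entire $F\not\equiv0$ satisfies*

$$\log\frac{M_F(1)}{\max_{\mathcal K}|F|}\le\frac{\log(1/h)}{\omega\log\varrho}\,\log\frac{M_F(\varrho)}{M_F(1)}. \tag{18}$$

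*Proof:* Otherwise there are counterexamples $(F_j,h_j,\varrho_j,\mathcal K_j)$ for $\epsilon_0=1/j$, $j\ge4$. Constants satisfy (18), so $F_j$ is not constant and we may define

$$v_j\triangleq\log\varrho_j\cdot\frac{\log\big(|F_j|/M_{F_j}(1)\big)}{\log\big(M_{F_j}(\varrho_j)/M_{F_j}(1)\big)} .$$

These functions are plurisubharmonic, with maximum zero on the unit ball. By the three-circles theorem, $v_j\le\log^+|z|$ for $|z|\le\varrho_j$. The failure of (18) gives $v_j\le\omega^{-1}\log h_j$ on $\mathcal K_j$.

We extend this last bound to complex points. Fix $a\in S$, and let $a_j\to a$ be the centers of the corresponding discs. For $\zeta\in\mathbb C^2$ with $h_j\le|\zeta|\le1/4$, put $y=4|\zeta|/h_j\in[4,1/h_j]$ and

$$b=\frac{2\operatorname{Re}\zeta}{y+1/y}+\mathrm i\,\frac{2\operatorname{Im}\zeta}{y-1/y},\qquad\gamma(\lambda)=a_j+\tfrac12\big(b\lambda+\bar b/\lambda\big).$$

Then $|b|\le h_j$ and $\gamma(y)=a_j+\zeta$. The holomorphic map $\gamma$ sends the circle $|\lambda|=1$ into the real disc of radius $h_j$ around $a_j$. It sends the circle $|\lambda|=1/h_j$ into the ball of radius 3. The three-circles theorem for $v_j\circ\gamma$ on the annulus between them gives

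$$v_j(a_j+\zeta)\le\omega^{-1}\log(4|\zeta|)+\log3 .$$

By compactness, a subsequence of $v_j$ converges almost everywhere to a plurisubharmonic $v\not\equiv-\infty$. Almost everywhere, $v\le\log^+|z|$ on $\mathbb C^2$ and $v\le\omega^{-1}\log|z-a|+C$ near each $a\in S$.

For a large integer $m$, apply the Hörmander–Bombieri theorem to $2mv$. The resulting $H\not\equiv0$ satisfies

$$\int_{\mathbb C^2}|H|^2(1+|z|^2)^{-m-6}<\infty,\qquad\int_{|z-a|<1/8}|H|^2|z-a|^{-2m/\omega}<\infty\quad(a\in S).$$

Homogeneous components of different degrees are orthogonal for radial weights. The first bound thus makes $H$ a polynomial of degree at most $m+3$. The second makes it vanish to order greater than $m/\omega-2$ at each $a\in S$. Hence $w(S)\le(m+3)/(m/\omega-2)$. Letting $m\to\infty$ gives $w(S)\le\omega$, a contradiction. ∎

**Lemma IV.9.** *Run LP with $h_t=e^{-A(t)/2}$ for a tolerance $A$, or with $h_t=s_{t-1}$, in which case put $A=L$. Almost surely on $\Omega_+$,*

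$$s_T^2\le e^{-(1-o(1))B(T)}\qquad\text{and}\qquad R_T\le T\,e^{-(1-o(1))B(T)}. \tag{19}$$

*Proof:* Fix $\kappa\in(0,1)$, and suppose that

$$s_T^2\ge e^{-\kappa B(T)}\quad\text{for infinitely many }T. \tag{20}$$

We work along these $T$ and write $u=\log T$, $A=A(T)$ and $B=B(T)$. For large $T$, every radius used up to step $T$ is at least $h\triangleq e^{-A/2}$. For the first choice of radii this follows from the monotonicity of $A$. For the second it follows from (20) and $B\sim L$.

By (15) and (7), $N_T\ge\frac12Te^{-\kappa B}\to\infty$. Apply (12) to the later half of the probing steps. One of them, $t(T)\ge N_T/2$, has

$$\max_i\sigma^{(t(T)-1)}\big(x_i^{(t(T))}\big)^2\le\eta^2\triangleq Cu^3e^{\kappa B}/T .$$

By the probing rule, $\sigma^{(T)}\le\eta$ on the set $\mathcal K$ of points of $\mathcal D$ within distance $h$ of some $z_i^{(t(T))}$. Contracting $\mathcal D$ toward $z_i^{(t(T))}$ by the factor $h/2$ shows that $\mathcal K$ contains a disc of radius $ch$ within distance $h$ of each of these points. Pass to a subsequence along which $\mathbf z^{(t(T))}$ converges, and let $S$ be the set of points of the limit configuration.

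By (10), there is an $F$ with $\|F\|_T\le1$ and $\max_{\mathcal D}|EF|=s_T$, and this $F$ satisfies $|EF|\le\sigma^{(T)}$ on $\mathcal D$. Take $\varrho^2=B/\log B$. By (20) and (11),

$$M_F(1)\ge e^{-\kappa B/2},\qquad\max_{\mathcal K}|F|\le C\eta,\qquad M_F(\varrho)\le e^{o(B)} .$$

For any $0<\omega<w(S)$, Lemma IV.8 applies for large $T$, with $\log(1/ch)\sim A/2$ and $\log\varrho\sim\frac12\log B$. It gives

$$\frac u2-\kappa B-O(\log u)\le(1+o(1))\,\frac{A}{\omega\log B}\cdot\frac{\kappa B}2 .$$

Since $\log u=o(B)$, comparison with (6) yields

$$u\le(\kappa+o(1))\Big(2B+\frac{AB}{\omega\log B}\Big)\le(\kappa+o(1))\max\{1,w/\omega\}\,u .$$

As $\kappa<1$, this forces $\kappa w\ge\omega$. Hence (20) implies $\kappa w\ge w(S)$.

We use this implication twice. First, $w(S)\ge1$, so (20) fails for $\kappa=1/(2w)$. By (7), $\sqrt{\log t}\,s_t\to0$, and Lemma III.2 gives $d(\mathbf z^{(t)})\to0$. Second, this convergence identifies $S$, for any $\kappa$, as the set of optimal positions. Then $w(S)=w$ by Lemma III.1, so (20) fails for every $\kappa<1$. This proves the first bound in (19).

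For the second bound, (13) and (14) give

$$r_t\le C\log(t+1)\,s_{t-1}^2+C\,h_t^2\,\mathbf 1\{\text{step }t\text{ probes}\}. \tag{21}$$

Put $U_T\triangleq\max_{t\le T}t\,s_{t-1}^2\ge1$. Summing (21) with $s_{t-1}^2\le U_T/t$ and (15) gives $R_T\le C\,U_T\log^2T$. For each $\kappa\in(0,1)$, the first bound in (19) and the last inequality in (7) give $U_T\le C+2Te^{-\kappa B(T)}$. The second bound in (19) follows. ∎

*Proof of Theorem IV.3(ii):* Since $\limsup A/L<1$, the left side of (6) at $B=L(T)$ is less than $\log T$ for large $T$. Thus $B\ge L$ eventually. By (19) and (21),

$$r_t\le e^{-(1-o(1))L(t)}+Ce^{-A(t)}=O(e^{-A(t)}).$$

Lemma IV.9 bounds $R_T$ from above, and part (i) gives the matching lower bound. ∎

*Proof of Theorem IV.4:* Suppose that $r_t\le e^{-(1+\epsilon)L(t)}$ for all large $t$, where we may take $\epsilon$ rational. Theorem IV.3(i) with $A=(1+\epsilon)L$ gives

$$R_T\ge T\,e^{-(1+o(1))L(T)/(1+\epsilon)} .$$

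Choose $\delta>0$ with $(1+\epsilon)\sqrt{1-\delta}>1$. Splitting the sum that defines $R_T$ at $T^{1-\delta}$ gives, for large $T$,

$$R_T\le CT^{1-\delta}+T\,e^{-(1+\epsilon)L(T^{1-\delta})}\le T\,e^{-L(T)} .$$

These two bounds contradict each other, which proves the first claim.

For LP with $h_t=s_{t-1}$, we have $B\sim L$. Then (19) and (21) give $r_t\le e^{-(1-o(1))L(t)}$ and $R_T\le Te^{-(1-o(1))L(T)}$. Theorem IV.3(i), applied with $A=aL$ for rational $a\uparrow1$, gives the matching lower bound on $R_T$. ∎

## V. EXPONENTS FOR SMALL TEAMS

The table evaluates Theorems IV.3 and IV.4 using (4), under Assumptions IV.1 and IV.2 and on $\Omega_+$. The third column is the optimal constant $c_n$ in $r_t\le\exp(-(c_n-o(1))\sqrt{\log t\,\log\log t})$. The fourth is the optimal exponent of $T$ in $R_T$ under the requirement $r_t=O(1/\log t)$.

| $n$ | $w_n$ | $c_n=\sqrt{w_n/2}$ | Exponent of $R_T$ |
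|---|---|---|---|
| 1, 2 | $1$ | 0.707 | $2/3$ |
| 3 | $3/2$ | 0.866 | $5/8$ |
| 4, 5 | $2$ | 1 | $3/5$ |
| 6 | $12/5$ | 1.095 | $17/29$ |
| 7 | $21/8$ | 1.146 | $29/50$ |
| 8 | $48/17$ | 1.188 | $65/113$ |
| $\ge9$ | $\sqrt n$ | $n^{1/4}/\sqrt2$ | $(\sqrt n+1)/(2\sqrt n+1)$ |

Each additional robot improves the exponents, except the second and the fifth. Two points always lie on a line and five on a conic, and powers of those curves supply the perturbations that the team detects most slowly. For the four-robot team simulated in [1], the extremal polynomial is a conic through the four optimal positions. For the six-robot team, it is the product of the six conics through five of the six positions, which has degree 12 and multiplicity 5 at each.

These statements are asymptotic for fixed $n$. Our estimates give only slowly decaying $o(1)$ terms, so the table should not be read as a prediction for short experiments.
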